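# Sharp Limits of Time-Resolved Particle Beam Metrology with Renewal Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-resolved measurement of secondary electrons (SEs) mitigates the shot noise of a Poisson particle source. We ask how much worse a different source can be. We consider stationary renewal sources with known interarrival distribution and exactly timed detections. For every such source, SE yield, and dose, the detection times carry more than one third of the Fisher information that they carry with a Poisson source. The constant 1/3 is best possible. In the long-dwell limit, we find the exact worst-case information at each finite Fano factor; the known moment bound tends to zero as that factor grows. We also show that a gap between detections can always be converted into an exact observation from a logistic location model. This gives the worst-case long-dwell error exponent for feature detection. It also gives a contrast estimator, based on a fixed number of gaps, that needs no knowledge of the source. Finally, we find the exact worst-case long-dwell information for a saturated detector with overlapping rectangular pulses, given the fraction of detections that it resolves.

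## I. Introduction

A particle beam microscope measures the secondary electron (SE) yield $\eta$ of a pixel by exposing it to incident particles, which we call ions. The number of ions in a dwell time is random, and this source shot noise degrades the measurement. Time-resolved (TR) measurement removes much of the degradation by recording each burst of SEs separately [2], [3].

Agarwal, Peng, and Goyal [1] compare two sources. The Fisher information (FI) per ion is $1/\eta$ with a deterministic source and $1/\eta-e^{-\eta}$ with a Poisson source. They interpret the latter as the sum of

$$
J_M=\frac{e^{-\eta}}{e^\eta-1}
\qquad\text{and}\qquad
J_X=\frac1\eta-\frac1{e^\eta-1}. \tag{1}
$$

The term $J_M$ comes from the number of bursts and $J_X$ from their sizes. The first dominates at low yield, and it is all that a saturated detector retains. The times of the bursts add nothing, but that is a special property of the Poisson source.

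The deterministic source is the best possible one. In this paper, we look for the worst. A bursty source can make the number of ions arbitrarily variable, so one might expect it to destroy $J_M$. We show that if the interarrival times are independent and identically distributed (i.i.d.), it cannot destroy more than two thirds of $J_M$. The remainder survives in the burst times.

The experimental demonstration of TR measurement [4] and its extension to beam cross sections [5] use Poisson arrivals, as does work on unknown beam current [6]. Correlated electron beams have been produced [7], and Koppell et al. [8] compute the FI gained by heralding the electrons of a Poisson gun. Antunes and Pipiras [10] recover the distributions of a renewal process from a thinned version. Jorgensen and Johnson [11] derive information rates for a discrete-time detection model with dead time.

The closest general bound that we know is that of Radaelli et al. [9, Eq. (28)], who bound the FI of a renewal record using the mean and variance of its waiting times. In our setting, that bound vanishes as the source becomes more variable. We replace it with the exact infimum.

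Several of our tools are classical. Thinning a renewal process produces geometric sums [12], and geometric maxima form proportional odds families [13]. Reading a Laplace transform as a survival function is standard in frailty models [14].

### A. Contributions

Let $q=e^{-\eta}$ and $p=1-q$. For stationary renewal sources with exact timing, the contributions are as follows.

- *Feature detection.* Every source is at least as informative, per detected gap, as a logistic observation with location $\log p$. The resulting bound on the long-dwell error exponent is sharp for every pair of yields (Theorem 1).
- *Estimation at any dose.* The FI per ion exceeds $J_M/3$ with a saturated detector and $J_X+J_M/3$ with SE counting. Neither bound can be improved uniformly over sources and doses (Theorem 2).
- *Estimation at a given Fano factor.* Let the source have finite Fano factor $c$, and put $C=q+pc$. The worst-case long-dwell multiplier of $J_M$ is $1/C$ for $c\le1$ and $\frac13+\frac{16}{3(1+C)^3}$ for $c\ge1$ (Theorem 3).
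- *Overlapping pulses.* Suppose that saturated rectangular pulses merge, so that only a fraction $\gamma\in(0,1)$ of detections start a new pulse. The worst-case long-dwell multiplier is $\gamma^2(3-2\gamma)/3$ (Theorem 4).

### B. Outline

Section II gives the model, a rank inequality, and the sources that make our bounds sharp. Section III treats feature detection, and Section IV treats estimation. Section V adds pulse overlap. Section VI concludes.

## II. Abstract Model with a Renewal Source

### A. Source and Measurement Models

A *renewal source* emits ions with i.i.d. gaps whose distribution $F$ is concentrated on $(0,\infty)$ and has finite mean $1/\Lambda$. Atoms are allowed. The source is stationary, so the first arrival has density $\Lambda\bar F$, where $\bar F=1-F$. The number $M$ of ions in dwell time $t$ has mean $\lambda=\Lambda t$, the dose.

The *Fano factor* $c$ is the variance of $F$ multiplied by $\Lambda^2$. When finite, it equals $\lim_{t\to\infty}\operatorname{var}(M)/\lambda$. The deterministic and Poisson sources have $c=0$ and $c=1$. Except in Section III-C, $F$ is known. A *long-dwell* limit takes $t\to\infty$ with the source fixed.

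Each ion independently produces a $\mathrm{Poisson}(\eta)$ number of SEs, where $\eta>0$. It is *detected* if this number is positive, which has probability $p$. A saturated TR measurement consists of the detection times $\widetilde T_1<\dots<\widetilde T_{\widetilde M}$ in $[0,t]$. With SE counting, the burst sizes $\widetilde X_j$ are also observed. These are i.i.d. zero-truncated Poisson variables, independent of the times.

### B. Distribution of the Detected Gaps

The gaps $W_j=\widetilde T_{j+1}-\widetilde T_j$, $j\ge1$, are i.i.d. A generic gap $W$ is the sum of $N$ source gaps, where $\mathrm P(N=n)=pq^{n-1}$. Its distribution, mean, and relative variance are

$$
G=\sum_{n\ge1}pq^{n-1}F^{*n},\qquad
\mu=\frac1{\Lambda p},\qquad
\frac{\operatorname{var}(W)}{\mu^2}=q+pc=C. \tag{2}
$$

The detections form a stationary renewal process, so $W_0=\widetilde T_1$ has density $\bar G/\mu$.

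Let $\widehat F$ be the Laplace transform of $F$, and put $\psi=1/\widehat F-1$. This is a continuous increasing bijection of $(0,\infty)$ that does not depend on $\eta$. Summing the series in (2) gives

$$
\widehat G(s)=\frac{p}{p+\psi(s)}. \tag{3}
$$

### C. Fisher Information

It is convenient to use the parameter $\theta=\log p$. Write the FI about $\theta$ in the saturated measurement as $\lambda p\,\kappa_t$. Since $d\theta/d\eta=q/p$ and $J_M=q^2/p$, the FI about $\eta$ without and with SE counting satisfies

$$
\frac1\lambda\mathcal I_{\rm sat}(\eta)=\kappa_tJ_M,
\qquad
\frac1\lambda\mathcal I_{\rm count}(\eta)=J_X+\kappa_tJ_M. \tag{4}
$$

The source thus enters only through $\kappa_t$, which is 1 for a Poisson source. If all arrivals were revealed, each would supply a Bernoulli observation with FI $p/q$ about $\theta$. Hence $\kappa_t\le1/q$.

We use two standard facts. The score of a statistic is the conditional expectation of the score of the complete data. Also, by Cauchy–Schwarz, any observation from which a statistic $H$ can be computed has FI at least

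$$
\frac{\operatorname{cov}(H,\text{score})^2}{\operatorname{var}(H)}
=\frac{(\partial_\theta\mathrm E[H])^2}{\operatorname{var}(H)}. \tag{5}
$$

The statistic may use independent randomization. It may also be tailored to the true parameter, provided its definition is held fixed in the differentiation.

*1) Score of one gap.* The score of $N$ is $1-(N-1)p/q$. Multiplying $pq^{n-1}$ by $(n-1)p/q$ gives $(n-1)p^2q^{n-2}$, which is the probability that two independent copies of $N$ sum to $n$. The score of $W$ is therefore $1-L$, where

$$
L=\frac pq\,\mathrm E[N-1\mid W]=\frac{d(G*G)}{dG}(W). \tag{6}
$$

We denote the FI of one gap by

$$
\kappa=\operatorname{var}(L)\le\frac{p^2}{q^2}\operatorname{var}(N)=\frac1q. \tag{7}
$$

The same calculation applies to $W_0$, which is the first arrival time plus $N-1$ source gaps. Its FI is at most $1/q$, and for bounded $h$,

$$
\partial_\theta\mathrm E[h(W_0)]=\mathrm E[h(W_0)]-\mathrm E[h(W_0+W_1)]. \tag{8}
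$$

*2) A rank inequality.* Define the rank of a number $w$ as $G(w-)+V\,G(\{w\})$, with $V$ an independent uniform variable on $(0,1)$. The rank $U$ of $W$ is uniform, and $\{U\le G(x)\}=\{W\le x\}$ almost surely.

Let $W'$ be an independent copy of $W$ with rank $U'$, and let $U''$ be the rank of $W+W'$. For bounded nondecreasing $h$,

$$
\mathrm E[L\,h(U)]
\overset{(a)}{=}\mathrm E[h(U'')]
\overset{(b)}{\ge}\mathrm E[h(\max(U,U'))]
\overset{(c)}{=}\mathrm E[2U\,h(U)]. \tag{9}
$$

Here (a) follows from (6); (b) from $W+W'>\max(W,W')$; and (c) from the density $2u$ of the maximum of two uniform variables.

### D. A Family of Bursty Sources

Inequality (9) is nearly tight when the gaps are spread over so many time scales that a sum behaves like a maximum. Let $\Gamma_s$ be the gamma distribution with shape $s$ and unit scale. We will compute the limiting FI and Kullback–Leibler divergence (KLD) for

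$$
F_\alpha=(1-b_\alpha)\Gamma_\alpha+b_\alpha\Gamma_1,
\qquad \alpha\to0,\quad b_\alpha\to b\in[0,1). \tag{10}
$$

*1) Passage to the limit.* Relabel a gap $w$ as $-w^\alpha$ if $w\le\alpha$, and leave it unchanged otherwise. This map is injective, so it preserves FI and KLD. Let $f_{n,\alpha}$ be the density of $F_\alpha^{*n}$ after relabeling.

The distribution $F_\alpha^{*n}$ is a mixture of $\Gamma_{j+(n-j)\alpha}$ with $j\sim\mathrm{binomial}(n,b_\alpha)$. For $j=0$, the relabeled density at $-v$, $0<v<\alpha^\alpha$, is

$$
\frac{nv^{n-1}\exp(-v^{1/\alpha})}{\Gamma(1+n\alpha)}\longrightarrow nv^{n-1},
$$

and $\alpha^\alpha\to1$. For $j\ge1$, the relabeled density converges on $(0,\infty)$ to that of $\Gamma_j$. By Scheffé's lemma, $f_{n,\alpha}$ converges in $L^1$ to the corresponding mixture $f_n$.

Both $\kappa$ and the KLD between the gap distributions at two yields have the form

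$$
\int g_\alpha\,\Phi\!\left(\frac{\sum_n\pi_nz_nf_{n,\alpha}}{g_\alpha}\right),
\qquad g_\alpha=\sum_n\pi_nf_{n,\alpha},
$$

with $\pi$ geometric. For $\kappa$, take $z_n$ to be the score of $N$ and $\Phi(z)=z^2$. For the KLD, take $z_n$ to be the likelihood ratio of $N$ and $\Phi(z)=z\log z-z+1$.

In both cases, $\sum_n\pi_n(|z_n|+\Phi(z_n))<\infty$. By Jensen's inequality, the integrand lies between zero and $\sum_n\pi_n\Phi(z_n)f_{n,\alpha}$. This bound and the two sums in the integrand converge in $L^1$. Generalized dominated convergence, applied along almost everywhere convergent subsequences, therefore lets us replace $f_{n,\alpha}$ by $f_n$ in the limit.

*2) Limiting FI.* The limiting gap distribution gives $(-v,0)$ the mass

$$
u(v)=\sum_{n\ge1}pq^{n-1}(1-b)^nv^n=\frac{p(1-b)v}{1-q(1-b)v},\qquad 0<v\le1.
$$

The odds $u/(1-u)$ are proportional to $p$. Thus $\partial_\theta u=u(1-u)$, and the score at $-v$ is $1-2u(v)$.

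Put $a=u(1)$ and $\beta=1-a=b/(p+qb)$. Given $j\ge1$, the number $j$ of $\Gamma_1$ terms is geometric with parameter $\rho=p/(p+qb)=a/(1-b)$. The density on $(0,\infty)$ is therefore $\beta\rho e^{-\rho w}$. Since $\partial_\theta a=a\beta$, its score is $-a+\beta(1-\rho w)$. Adding the two contributions gives

$$
\kappa\longrightarrow\int_0^a(1-2u)^2\,du+\beta(a^2+\beta^2)=\frac13+\frac23\beta^3. \tag{11}
$$

In particular, $\kappa\to1/3$ for the sources $F=\Gamma_\alpha$.

*3) Limiting KLD.* Take $F=\Gamma_\alpha$ and two yields $\eta_0\ne\eta_1$. Use subscripts for the corresponding quantities, and put $r=p_1/p_0$. Constant odds ratio $r$ means that $u_1=ru_0/(1+(r-1)u_0)$. Hence

$$
D_{\rm KL}(G_0\|G_1)\longrightarrow
\int_0^1\log\frac{(1+(r-1)u)^2}{r}\,du
=\frac{r+1}{r-1}\log r-2=:d(r). \tag{12}
$$

## III. Feature Detection with a Renewal Source

### A. Reduction to a Logistic Model

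We first show that one randomization removes the source from the problem. Draw a unit exponential variable $\xi$ independently of $W$, and form

$$
Z=\log\psi(\xi/W). \tag{13}
$$

This requires no knowledge of $\eta$. With $s=\psi^{-1}(e^z)$,

$$
\mathrm P(Z>z)=\mathrm P(\xi>sW)
\overset{(a)}{=}\widehat G(s)
\overset{(b)}{=}\frac1{1+e^{z-\theta}}, \tag{14}
$$

where (a) follows by conditioning on $W$ and (b) from (3).

Thus $Z$ is exactly logistic with location $\theta$ and unit scale, for every source. Any procedure for $n$ logistic observations can be run on $n$ gaps with identical performance. In the terminology of Blackwell [16], a gap is at least as informative as a logistic observation.

For example, let $\widehat\theta$ be the unconstrained logistic maximum likelihood estimate from $Z_1,\dots,Z_n$. The distribution of $\widehat\theta-\theta$ depends only on $n$, which gives exact confidence sets for $\eta$. Its asymptotic variance is $3/n$, compared with $1/n$ for efficient estimation with a Poisson source.

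### B. Error Exponents

Consider testing $\eta_0$ (no feature) against $\eta_1$ (feature). Let $\mathrm P_{\rm MD}$ be the least missed detection probability at false alarm level $\epsilon\in(0,1)$. The KLD between the two burst size distributions is [1]

$$
D_X=\eta_1-\eta_0+\log r+\frac{\eta_0}{p_0}\log\frac{\eta_0}{\eta_1}.
$$

One pair $(W_j,\widetilde X_j)$ has KLD $D=D_{\rm KL}(G_0\|G_1)+D_X$. This is finite by data processing from $N$. We now show that

$$
\lim_{t\to\infty}-\frac1\lambda\log\mathrm P_{\rm MD}=p_0D. \tag{15}
$$

Fix a small $\delta>0$, and note that $\widetilde M/\lambda\to p_0$ under $\eta_0$.

For achievability, let $n=\lfloor(1-\delta)\lambda p_0\rfloor$. Accept $\eta_0$ only if $\widetilde M>n$ and the optimal level-$\epsilon/2$ test on the first $n$ pairs accepts it. The false alarm probability is at most $\epsilon/2+o(1)$. By Stein's lemma [17], the missed detection probability is at most $e^{-nD+o(n)}$.

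For the converse, let $n=\lceil(1+\delta)\lambda p_0\rceil$ and take any level-$\epsilon$ test. The event that it accepts $\eta_0$ and $\widetilde M\le n$ has probability at least $1-\epsilon-o(1)$ under $\eta_0$. This event is determined by $W_0$, the first $n$ pairs, and any randomization. Under $\eta_0$, the log-likelihood ratio of those data is at most $n(D+\delta)$ with probability tending to one. A change of measure gives

$$
\mathrm P_{\rm MD}\ge(1-\epsilon-o(1))e^{-n(D+\delta)}.
$$

Letting $\delta\to0$ proves (15). The same argument applies without the burst sizes.

The two survival functions in (14) have constant odds ratio $r$, so their KLD is the integral in (12). Data processing gives $D_{\rm KL}(G_0\|G_1)\ge d(r)$, and (12) shows that this is sharp. We have proved the following.

**Theorem 1.** *For every renewal source, (13) converts a detected gap into a unit-scale logistic variable with location $\log p$. For any $\eta_0\ne\eta_1$, the infimum over renewal sources of the long-dwell error exponent per ion is $p_0d(r)$ with a saturated detector and $p_0(d(r)+D_X)$ with SE counting.*

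A Poisson source has $r-1-\log r$ in place of $d(r)$. The ratio of the worst-case saturated exponent to the Poisson one tends to $1/3$ as $r\to1$. It tends to $1$ as $r\to0$ and to $0$ as $r\to\infty$. Burstiness can therefore cost much more for a bright feature on a dark background than for the reverse.

### C. Contrast Without Knowledge of the Source

Suppose that two pixels are exposed to the same unknown source until $n_0$ and $n_1$ gaps have been collected. Since $\psi$ is increasing, the variables $\xi/W$ are ordered in the same way as the variables $Z$. By (14), the distribution of their pooled ranks depends on the yields and the source only through $r$.

Averaging the Mann–Whitney statistic [15] of these ranks over the variables $\xi$ gives

$$
R=\frac1{n_0n_1}\sum_{i,j}\frac{W_i^{(0)}}{W_i^{(0)}+W_j^{(1)}},
\qquad
\mathrm E[R]=\Psi(r):=\int_0^1\frac{ru}{1+(r-1)u}\,du.
$$

The function $\Psi$ is continuous and strictly increasing. Changing one gap from pixel $k$ changes $R$ by at most $1/n_k$, so the Efron–Stein inequality gives $\operatorname{var}(R)\le(1/n_0+1/n_1)/4$.

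Thus $\Psi^{-1}(R)$ estimates $r$ consistently as $n_0,n_1\to\infty$, uniformly over renewal sources. It uses neither $F$ nor the beam current.

## IV. SE Yield Estimation with a Renewal Source

### A. Fisher Information at Any Dose

A logistic observation has FI $1/3$, so Theorem 1 implies $\kappa\ge1/3$. This does not settle the question for a fixed dwell time, which may contain no complete gap. We must account for both ends of the dwell interval.

Say that a gap is *censored at $x$* if we see its value when it is at most $x$, and otherwise learn only that it exceeds $x$. Let $i(x)$ and $i_0(x)$ be the FI about $\theta$ in $W$ and $W_0$ censored at $x$.

Reveal the measurement one gap at a time. After a detection at time $s$, the next gap is censored at $t-s$. The successive scores have conditional mean zero, so their variances add. Since detections occur at rate $1/\mu$,

$$
\frac t\mu\,\kappa_t=i_0(t)+\frac1\mu\int_0^t i(x)\,dx. \tag{16}
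$$

Martingale convergence gives $i(x)\uparrow\kappa$, and $i_0(t)\le1/q$. Hence $\kappa_t\to\kappa$.

*1) Gaps that follow a detection.* Put $a=G(x)$. Let $h(u)=2u$ for $u\le a$ and $h(u)=1+a$ otherwise. This function is nondecreasing, and $h(U)$ can be computed from the censored gap and $V$. Moreover, $\mathrm E[h(U)]=1$ and $\mathrm E[2Uh(U)]=\mathrm E[h(U)^2]$.

By (9), $\operatorname{cov}(L,h(U))\ge\operatorname{var}(h(U))$. Then (5) gives

$$
i(x)\ge\operatorname{var}(h(U))=\frac{1-\bar G(x)^3}{3}. \tag{17}
$$

The second term of (16) is therefore at least $t/(3\mu)-Q/3$, where

$$
Q=\frac1\mu\int_0^t\bar G(x)^3\,dx>0.
$$

*2) The first detection.* We show that $i_0(t)$ more than makes up this deficit. Let $A_j=\min(W_j,t)$ for $j=1,2,3$, so that $\mathrm E[\min_jA_j]=\mu Q$. Take

$$
h(w)=\mathrm P(A_3>w)=\bar G(w)\mathbf 1\{w<t\}.
$$

Then $\mathrm E[h(W_0)^2]=Q$, and

$$
\begin{aligned}
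\partial_\theta\mathrm E[h(W_0)]
&\overset{(a)}{=}\mathrm P(W_0<A_3\le W_0+W_1)\\
&\overset{(b)}{=}\frac1\mu\,\mathrm E\big[(\min(A_2,A_3)-(A_3-A_1)_+)_+\big]\\
&\overset{(c)}{\ge}\frac1\mu\,\mathrm E\big[\min_jA_j\cdot\mathbf 1\{A_3\le\max(A_1,A_2)\}\big]
\overset{(d)}{\ge}\frac23Q.
\end{aligned}
$$

Here (a) is (8), and (b) integrates the density $\mathrm P(W_2>w)/\mu$ of $W_0$. Step (c) follows by checking the cases $A_3\le A_1$ and $A_1<A_3\le A_2$. Step (d) follows by symmetry, since at most one $A_j$ is the strict maximum.

By (5), $i_0(t)\ge4Q/9$. Substitution in (16) yields

$$
\kappa_t\ge\frac13+\frac{\mu Q}{9t}.
$$

Together with (4) and (11), this proves the following.

**Theorem 2.** *For every renewal source and all $\eta,t>0$,*

$$
\frac1\lambda\mathcal I_{\rm sat}(\eta)>\frac{J_M}3,
\qquad
\frac1\lambda\mathcal I_{\rm count}(\eta)>J_X+\frac{J_M}3.
$$

*Moreover, $\kappa_t\to\kappa$ as $t\to\infty$. For each $\eta$, both bounds are approached by taking $F=\Gamma_\alpha$ and letting first $t\to\infty$ and then $\alpha\to0$.*

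### B. Fisher Information at a Given Fano Factor

The sources $\Gamma_\alpha$ have unbounded Fano factors. We now fix $c<\infty$ and determine the extreme values of the long-dwell multiplier $\kappa$.

*1) Fano factor at most one.* By (6), $\mathrm E[LW]=2\mu$, so $\operatorname{cov}(L,W)=\mu$. Cauchy–Schwarz gives

$$
\kappa\ge1/C. \tag{18}
$$

This is the moment bound of [9] in our setting, and it holds for every $c$.

For $c<1$, take $F$ geometric on the positive integers with parameter $1-c$. Its Fano factor is $c$, and $G$ is geometric with parameter $p(1-c)$. Hence $\kappa=1/(1-p(1-c))=1/C$.

For $c=1$, the Poisson source attains (18). Conversely, equality forces $L=W/\mu$. Then (6) gives $\widehat G^2=-\widehat G'/\mu$, so $\widehat G(s)=1/(1+\mu s)$. By (3), the source is Poisson.

*2) Fano factor above one.* Here the appropriate statistic combines the rank of a gap with its length. Put $\beta=2/(1+C)<1$ and $a=1-\beta$, and let

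$$
H=2\min(U,a)+\beta^2W/\mu.
$$

From (9) and $\mathrm E[LW]=2\mu$,

$$
\mathrm E[LH]\ge2a-\tfrac23a^3+2\beta^2.
$$

From $\mathrm E[\min(U,a)W]\le a\mu$ and $\mathrm E[W^2]=2\mu^2/\beta$,

$$
\mathrm E[H^2]\le4a^2-\tfrac83a^3+4a\beta^2+2\beta^3.
$$

Since $\mathrm E[(L-H)^2]\ge0$,

$$
\begin{aligned}
1+\kappa=\mathrm E[L^2]&\ge2\mathrm E[LH]-\mathrm E[H^2]\\
&\ge\tfrac43(3a-3a^2+a^3)+2\beta^3
=\tfrac43+\tfrac23\beta^3.
\end{aligned} \tag{19}
$$

To see that this is sharp, use the sources (10). With a fixed weight $b>0$, their Fano factor is

$$
\frac{(1-b)\alpha(1+\alpha)+2b}{((1-b)\alpha+b)^2}-1\longrightarrow\frac2b-1.
$$

By the intermediate value theorem, we can choose $b_\alpha\to b=2/(1+c)$ so that the Fano factor is exactly $c$ for all small $\alpha$. For this $b$, we have $b/(p+qb)=2/(1+C)$. The limit (11) then matches (19).

*3) The best source.* Let $F$ be supported on $\{1,y\}$ with $y>1$ irrational. Then $W$ determines $N$, so equality holds in (7). Varying the weights gives every Fano factor from $0$ to $(y-1)^2/(4y)$, and $y$ can be arbitrarily large.

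The three cases establish the following.

**Theorem 3.** *Fix $\eta>0$ and $0\le c<\infty$, and let $C=q+pc$. Over renewal sources with Fano factor $c$, the maximum of $\kappa$ is $1/q$, and*

$$
\inf\kappa=
\begin{cases}
\dfrac1C, & c\le1;\\[2mm]
\dfrac13+\dfrac{16}{3(1+C)^3}, & c\ge1.
\end{cases} \tag{20}
$$

*Among renewal sources with $c\le1$, the Poisson sources are the only minimizers of $\kappa$.*

### C. Comparisons

For $C>1$, the exact infimum exceeds the moment bound by $(C-1)^3(C+3)/(3C(1+C)^3)$. Their ratio is unbounded.

| $C$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Moment bound (18) | 1 | 0.500 | 0.333 | 0.100 | 0 |
| Exact infimum (20) | 1 | 0.531 | 0.417 | 0.337 | 1/3 |

The moment bound describes what counting pulses achieves. By the renewal central limit theorem and the delta method, the saturated estimator $-\log(1-\widetilde M/\lambda)$ of [1] has asymptotic variance $C/(\lambda J_M)$. The logistic estimator of Section III-A, at mean dose $\lambda\sim n/p$, has asymptotic variance $3/(\lambda J_M)$ for $\eta$, however large $c$ is.

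With SE counting, the possible loss is small at the yields of helium ion microscopy. At $\eta=1.58$, the value measured for silicon in [1], Theorem 2 guarantees more than 91% of the Poisson-source FI.

The renewal assumption cannot simply be dropped. Consider Poisson arrivals whose rate is redrawn independently in each unit time interval from a gamma distribution with mean $\Lambda$ and variance $(c-1)\Lambda$. This source has Fano factor $c>1$. The detected counts in the intervals are sufficient. They are negative binomial with fixed shape, mean $\Lambda p$, and variance $\Lambda pC$. Because this is a natural exponential family, (5) holds with equality for the count. Thus $\kappa_t=1/C$ at integer $t$, which tends to zero as $c\to\infty$.

## V. SE Yield Estimation from Saturated, Overlapping Pulses

The worst sources above produce very short gaps, which a detector with nonzero pulse width cannot resolve. We now determine what remains when the pulses merge.

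### A. Pulse Model

Each detection produces a rectangular pulse of width $\tau$. The output starts off and is on whenever at least one pulse is present. We observe this binary waveform on $[0,t]$.

Let $\gamma=\mathrm P(W>\tau)\in(0,1)$, and put $a=1-\gamma$. Thus $\gamma$ is the long-run fraction of detections that switch the output on. For a Poisson source it is $e^{-\Lambda p\tau}$, the overlap correction factor used in [1], [4].

After time $W_0$, the waveform consists of i.i.d. cycles of mean length $\mu/\gamma$. A cycle contains $K\ge0$ gaps of length at most $\tau$, with sum $S$, followed by one gap $W^*>\tau$. The output is on for time $S+\tau$ and off for time $W^*-\tau$. A cycle thus reveals exactly $(S,W^*)$. These two variables are independent, and $W^*$ has the distribution of $W$ given $W>\tau$. Denote their total FI about $\theta$ by $I_{\rm cyc}$.

To find the long-dwell FI, let $\sigma_0$ be the score of $W_0$ and $\sigma_j$ that of cycle $j$. The number $\nu$ of cycles started in $[0,t]$ is a stopping time, and $\mathrm E[\nu]\sim\lambda p\gamma$. Completing the last cycle gives the score $\sum_{j=0}^\nu\sigma_j$, whose variance is $\mathrm E[\nu]I_{\rm cyc}+O(1)$.

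The observed waveform determines every term but the last. The FI lost by stopping at $t$ is therefore at most

$$
\mathrm E[\sigma_\nu^2]\le\mathrm E[\sigma_0^2]+B^2+\mathrm E[\nu]\,\mathrm E[\sigma_1^2\mathbf 1\{|\sigma_1|>B\}]
$$

for every $B>0$, and so it is $o(t)$. Hence the FI about $\eta$ per ion tends to $\gamma I_{\rm cyc}J_M$.

### B. Lower Bound on Fisher Information

Let $U^*$ be the rank of $W^*$, which is uniform on $(a,1)$. Take

$$
H=\mathbf 1\{S>0\}-2U^*,
\qquad
\operatorname{var}(H)=a\gamma+\frac{\gamma^2}3=\gamma-\frac23\gamma^2.
$$

Put $m=\mathrm E[L\mathbf 1\{W>\tau\}]$. Then $\partial_\theta\mathrm P(S>0)=-\partial_\theta\gamma=m-\gamma$. The score of $W^*$ is $m/\gamma-L$, so

$$
\partial_\theta\mathrm E[-2U^*]=2\operatorname{cov}(L,U-a\mid W>\tau)=\frac2\gamma\mathrm E[L(U-a)_+]-m.
$$

The source-dependent quantity $m$ cancels in the sum. Applying (9) to $(u-a)_+$ gives

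$$
\partial_\theta\mathrm E[H]\ge\frac2\gamma\left(\gamma^2-\frac{\gamma^3}3\right)-\gamma=\operatorname{var}(H).
$$

By (5),

$$
I_{\rm cyc}\ge\gamma-\frac23\gamma^2. \tag{21}
$$

### C. Sharpness

Take $F=\Gamma_\alpha$, and choose $\tau=\tau_\alpha$ so that $G(\tau)=a$ at the true yield. Rescaling time then gives any prescribed pulse width. We let $\alpha\to0$.

By (9), $\mathrm E[LU]\ge2/3$. With (11), this gives

$$
\mathrm E[(L-2U)^2]\le\kappa-\tfrac13\longrightarrow0.
$$

The FI in $W^*$, which is $\operatorname{var}(L\mid W>\tau)$, therefore tends to $\gamma^2/3$. Also $m\to1-a^2$, so $\partial_\theta\log\gamma=1-m/\gamma\to-a$.

On $[0,\tau]$, the distribution of $S$ agrees with

$$
\gamma\sum_{k\ge0}G^{*k}=\gamma\Big(\delta_0+p\sum_{n\ge1}F^{*n}\Big),
$$

where $\delta_0$ is the unit mass at zero and the equality follows from (3). The score of $S$ is thus $\partial_\theta\log\gamma\to-a$ at zero and $1+\partial_\theta\log\gamma\to\gamma$ on $(0,\tau]$.

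It remains to show that $\{S>\tau\}$ contributes nothing. By Section II-D, $W^\alpha$ converges to a distribution with a continuous, strictly increasing distribution function on $[0,1]$. Since $k^{-\alpha}\to1$, we have $G(\tau/k)\to a$ for each $k\ge1$. Hence

$$
\mathrm P(S\le\tau)\ge\gamma\Big(1+\sum_{k\ge1}G(\tau/k)^k\Big)\longrightarrow1.
$$

The score of $S$ is a conditional expectation of the sum of the scores of the $K+1$ gaps in its cycle. The event that gap $j$ belongs to the cycle has probability $a^{j-1}$ and is independent of that gap. By the Jensen and Minkowski inequalities, the $L^4$ norm of the score is at most

$$
\big\|1-(N-1)p/q\big\|_4\sum_{j\ge1}a^{(j-1)/4},
$$

which does not depend on $\alpha$. By Cauchy–Schwarz, the contribution of $\{S>\tau\}$ to the FI vanishes.

The FI in $S$ consequently tends to $\gamma a^2+a\gamma^2=a\gamma$. Thus $I_{\rm cyc}\to a\gamma+\gamma^2/3$, matching (21).

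**Theorem 4.** *Fix $\eta,\tau>0$ and $\gamma\in(0,1)$. Among renewal sources with $\mathrm P(W>\tau)=\gamma$ at yield $\eta$, the infimum of the long-dwell FI per ion in the binary waveform is*

$$
\frac{\gamma^2(3-2\gamma)}3\,J_M.
$$

The bound tends to $J_M/3$ as $\gamma\to1$, and its derivative vanishes there. A small amount of overlap thus has only a second-order effect on the guarantee. If 10% of detections merge into an earlier pulse, every renewal source still provides at least $0.324\,J_M$.

## VI. Conclusion

The protection that TR measurement offers against source shot noise extends to all stationary renewal sources. With exact timing, burstiness costs less than a factor of three in the source-dependent part of the FI, at any dose. The underlying reason is that a sum of positive gaps is at least their maximum, and a geometric maximum already gives a logistic observation of $\log p$. In the long-dwell limit, we also found the exact worst cases for error exponents, for a prescribed Fano factor, and for a prescribed amount of pulse overlap.

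We have not determined the worst-case error exponent at a prescribed Fano factor. Our pulse model also assumes that the edges of the waveform are located exactly, so it does not cover timing jitter. Finally, Section IV-C shows that a slowly fluctuating current can defeat the one-third bound. Any extension beyond renewal sources will need to restrict the dependence between gaps.
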